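# Optimal Learning Guarantee of Deep Reward Modeling from Long Trajectory Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much comparisons of length-$H$ trajectories reveal about a reward function when the dynamics mix. Standard regret bounds grow exponentially in $H$. We show that the per-step regret in fact decreases with $H$, and we identify its minimax rate. From $N$ random pairs, maximum likelihood over a class of complexity $p$ has regret of order $\sqrt{p/(N\sqrt H)}+p/N$, plus the approximation error. A margin-type condition with exponent $\alpha$ raises this rate to the power $2/(2-\alpha)$. If only the most ambiguous pairs are labeled, the rate becomes $\sqrt{p/(NH)}$ up to logarithms. For $\beta$-Hölder rewards in dimension $d$, deep ReLU networks attain
$$(N\sqrt H)^{-\frac{\beta}{2\beta+d}}+N^{-\frac{\beta}{\beta+d}}\qquad\text{and}\qquad (NH)^{-\frac{\beta}{2\beta+d}}+N^{-\frac{\beta}{d}}$$
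under the two sampling schemes. Both rates are minimax optimal up to logarithmic factors.

## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) can learn complex behavior from a few thousand comparisons of trajectory segments (Christiano et al., 2017). Luo, Ge, Han and Shen (2025) studied this sample efficiency for comparisons of single actions. They proved the regret bound $N^{-\beta/((d+2\beta)(3-2\alpha))}$ for deep reward estimators, where $\alpha$ measures the clarity of human beliefs. They left trajectory comparisons in Markov decision processes as an open direction.

The usual analysis gives a poor answer for trajectories. It divides by the smallest curvature of the log-likelihood over all possible differences of returns. In the Bradley–Terry model, with rewards of order one per step, this costs a factor $e^{\Theta(H)}$ (Zhu et al., 2023; Zhan et al., 2024; Jia et al., 2025). Experiments point the other way. Christiano et al. (2017) found that longer clips help more per comparison, although less per frame. This suggests that the value of a comparison grows with its length, but sublinearly.

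We compute that value for mixing dynamics. Our contributions are as follows.

- **A Square-root Law for Random Pairs.** For large $N$, one comparison of length $H$ is worth $\sqrt H$ comparisons of length one. This holds for the ordinary maximum likelihood estimator (MLE) over general, possibly misspecified, function classes. For very long trajectories, the non-parametric exponent itself improves from $\beta/(2\beta+d)$ to $\beta/(\beta+d)$.

- **A Linear Law for Ambiguous Pairs.** If the annotator sees only pairs that the current model regards as near ties, one comparison is worth $H$ comparisons of length one. This continues down to the rate $N^{-\beta/d}$, which no sequence of $N$ yes-or-no questions can beat.

- **Matching Lower Bounds.** Both laws are minimax optimal jointly in $N$, $H$ and the size or smoothness of the reward class, up to logarithmic factors. For random pairs and finite-dimensional classes, optimality holds for every margin exponent.

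Section 2 sets up the model and relates regret to estimation error. Section 3 gives the upper bounds and Section 4 the lower bounds. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the Appendix.

## 2 Trajectory Comparison, Margin-type Condition and Sharper Bound

Consider a Markov decision process with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$ and horizon $H$. The transitions may depend on time. The unknown reward is $r^*:\mathcal S\times\mathcal A\to[-1,1]$. A Markov behavior policy generates a trajectory $x_h=(s_h,a_h)$, $h\le H$, and $\rho_h$ denotes the law of $x_h$.

A *pair* consists of two independent trajectories $(x_h)$ and $(x'_h)$. For a bounded function $f$, put
$$U_f=\sum_{h=1}^H\big(f(x_h)-f(x_h')\big).$$
Given the pair, the annotator reports the outcome $y$ with probability $g(y,U_{r^*})$. The comparison function $g$ is known and is specified in Definition 3.1. The main example is the Bradley–Terry model, $g(\pm1,u)=1/(1+e^{\mp u})$.

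Let $J_f(\pi)=H^{-1}\mathbb E^\pi\sum_h f(x_h)$, and let $\pi_f$ be a Markov policy that maximizes $J_f$. As in Luo et al. (2025), a reward estimate is judged by the policy it induces:
$$\mathcal E(f)=J_{r^*}(\pi_{r^*})-J_{r^*}(\pi_f).$$
This regret is measured per step, so bounds for different $H$ are on the same scale.

**Assumption 2.1 (Mixing).** There is an integer $T$ such that, almost surely and for all $h\le H-T$,
$$\mathbb P(x_{h+T}\in\cdot\mid x_h)\ge\tfrac12\rho_{h+T}(\cdot).$$

This holds with $T$ independent of $H$ for every finite irreducible aperiodic chain, and for every chain whose transition densities are bounded above and below.

**Assumption 2.2 (Data Coverage).** For every Markov policy $\pi$, the law $\rho_h^\pi$ of $x_h$ under $\pi$ satisfies $\rho_h^\pi\le\kappa_c\rho_h$.

Let $Q_h^*$ and $V_h^*$ be the optimal value functions for the cumulative reward. Let $\pi^*$ be a deterministic policy that is greedy for $Q^*$, and put $\mathrm{gap}_h(s)=V_h^*(s)-\max_{a\ne\pi_h^*(s)}Q_h^*(s,a)$.

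**Assumption 2.3 (Margin Condition).** For some $\alpha\in(0,1)$ and all $t>0$,
$$\frac1H\sum_{h=1}^H\mathbb P\big(\mathrm{gap}_h(s_h)\le t\big)\le c_g\,t^{\frac{\alpha}{1-\alpha}}.$$
In addition, the $T$-step state transition kernels of $\pi^*$ contract total variation by a factor $1/2$.

We write $\alpha=0$ when Assumption 2.3 is not imposed.

### 2.1 Sharper Regret Bound

The trajectory counterpart of the Laplacian seminorm of a comparison graph is
$$\|f\|^2=\mathbb E|U_f|^2,\qquad \|f\|_\Lambda=\|f\|/\sqrt H.$$
Under Assumption 2.1, $\|f\|_\Lambda\le C\|f\|_\infty$ (Lemma C.1). Multiplying a reward by a positive number does not change its optimal policies. We therefore measure estimation error by
$$\operatorname{dist}(f)=\inf_{\lambda\ge0}\|r^*-\lambda f\|_\Lambda.$$

**Theorem 2.4 (Regret and Estimation Error).** *Under Assumption 2.2, every bounded $f$ satisfies $\mathcal E(f)\le\sqrt{\kappa_c}\operatorname{dist}(f)$. If Assumption 2.3 also holds, then*
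$$\mathcal E(f)\le\Big(\kappa_c(2T+1)(1+\kappa_cc_g)\operatorname{dist}(f)^2\Big)^{\frac1{2-\alpha}}.$$

Our results for smooth rewards can be summarized as follows.

**Theorem 2.5 (Informal, Guarantee for Deep Reward Modeling).** *For $\beta$-Hölder rewards on $[0,1]^d$, under mixing and coverage, the minimax regret from $N$ labels is given below up to powers of $\log(NH)$. Deep ReLU networks attain it.*

| Labeled pairs | Moderate $H$ | Large $H$ | Transition |
|---|---|---|---|
| Drawn at random | $(N\sqrt H)^{-\beta/(2\beta+d)}$ | $N^{-\beta/(\beta+d)}$ | $H=N^{2\beta/(\beta+d)}$ |
| Selected from $NH$ unlabeled pairs | $(NH)^{-\beta/(2\beta+d)}$ | $N^{-\beta/d}$ | $H=N^{2\beta/d}$ |

## 3 Learning Guarantee of Deep Reward Modeling

**Definition 3.1 (Comparison Function).** Let $\Omega\subset[-1,1]$ be finite and symmetric, with $\pm1\in\Omega$. A comparison function is a family $g(\cdot,u)$, $u\in\mathbb R$, of positive probability vectors on $\Omega$ with the following properties, where $\ell_y(u)=-\log g(y,u)$ and $\kappa$ is a constant:

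(i) $g(y,u)=g(-y,-u)$;

(ii) each $\ell_y$ is twice continuously differentiable, with $0<\ell_y''\le\kappa$;

(iii) $g(1,u)\to1$ as $u\to\infty$, and $\ell_1''(u)\le\kappa e^{-u/\kappa}$ for $u\ge0$.

The definition covers the four models named by Luo et al. (2025): Bradley–Terry, Thurstonian, Rao–Kupper and Davidson. From now on, $L=\log(3NH)$. Constants $c,C>0$ depend only on $T$ and $g$ unless stated otherwise.

**Assumption 3.2 (Function Class).** The functions in $\mathcal F$ take values in $[-1,1]$, and $\lambda f\in\mathcal F$ whenever $f\in\mathcal F$ and $\lambda\in[0,1]$. The class contains an $(NH)^{-3}$-net in the supremum norm with at most $e^p$ elements, where $p\ge L$.

We do not assume that $r^*\in\mathcal F$, and we write $\varepsilon_{\mathcal F}=\inf_{f\in\mathcal F}\|f-r^*\|_\Lambda$. Given labeled pairs indexed by $i$, the MLE is
$$\hat r\in\operatorname*{arg\,min}_{f\in\mathcal F}\sum_i\ell_{y^i}(U_f^i).\tag{1}$$
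We assume that a measurable minimizer exists and fix one.

### 3.1 Estimation from Random Pairs

A random pair is a near tie with probability about $H^{-1/2}$, and a near tie should carry information of order $H$. The next two propositions make this precise for all bounded rewards simultaneously.

Define the squared Hellinger distance
$$\mathfrak h^2(f,f')=\mathbb E\sum_y\Big(\sqrt{g(y,U_f)}-\sqrt{g(y,U_{f'})}\Big)^2.$$
Let $\vartheta(f,f')$ be the sine of the angle between $U_f$ and $U_{f'}$ in $L^2$ if $\mathbb EU_fU_{f'}>0$, and let it be $1$ otherwise. Then $\vartheta$ is symmetric, and $\inf_{\lambda\ge0}\|f-\lambda f'\|=\vartheta(f,f')\|f\|$.

**Proposition 3.3 (Separation Bound).** *Under Assumption 2.1, let $\|f\|_\infty,\|f'\|_\infty\le1$, $v=\max(\|f\|,\|f'\|)$ and $\vartheta=\vartheta(f,f')$. Then*
$$\mathfrak h^2(f,f')\ge c\min\Big\{\vartheta,\ \frac{\vartheta^2v^2}{1+v}\Big\}.$$

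**Proposition 3.4 (Approximation Error Bound).** *Under Assumption 2.1, let $\|f\|_\infty\le1$, $\xi=\|f-r^*\|$ and $\bar f=f/\max(1,\xi)$. Then*
$$\mathbb E\big[\ell_y(U_{\bar f})-\ell_y(U_{r^*})\big]\le C\,\frac{\min(\xi,\xi^2)}{1+\|r^*\|},\qquad \mathbb E\,\ell_y(U_{\bar f})\le C\,\frac{1+\xi}{1+\|r^*\|}.$$

Shrinking $f$ to $\bar f$ prevents an imperfect approximation from being overconfident on long trajectories. After this shrinkage the two propositions have the same form, so the approximation error enters the next theorem without any factor of $H$.

**Theorem 3.5 (Square-root Law).** *Under Assumptions 2.1 and 3.2, the MLE from $N$ independent pairs satisfies*
$$\mathbb E\operatorname{dist}(\hat r)\le C\varepsilon_N,\qquad \varepsilon_N=\varepsilon_{\mathcal F}+\sqrt{\frac{p}{N\sqrt H}}+\frac pN.$$
*With Assumption 2.2, $\mathbb E\,\mathcal E(\hat r)\le C\sqrt{\kappa_c}\,\varepsilon_N$. With Assumption 2.3 as well, $\mathcal E(\hat r)\le C'(\varepsilon_N/\delta)^{2/(2-\alpha)}$ with probability at least $1-\delta$, where $C'$ also depends on $\kappa_c$ and $c_g$.*

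### 3.2 Estimation from Ambiguous Pairs

Most long comparisons have an outcome that a rough reward model can already predict. The following procedure spends labels only on the others.

**Algorithm 1.** Set $k_*=\lceil\log_2H\rceil$, $B=\lfloor N/(k_*+1)\rfloor$ and $n=\lfloor B/(C_*L)\rfloor$, where $C_*$ is a sufficiently large constant. For $k=0,1,\dots,k_*$:

1. Draw $m_k=2^kn$ new unlabeled pairs.
2. If $m_k\le B$, query all of them. Otherwise, query the $B$ pairs with the smallest $|U_{\hat r_{k-1}}|$, and give every other pair the label $\operatorname{sign}(U_{\hat r_{k-1}})$.
3. Let $\hat r_k$ be the MLE on these $m_k$ pairs.
4. If $k\ge1$ and the minimum in (1) exceeds $n$, stop and return $\hat r_{k-1}$.

If the loop finishes, return $\hat r_{k_*}$.

**Theorem 3.6 (Linear Law).** *Under Assumptions 2.1 and 3.2, suppose that $N\ge CL^2p$. Algorithm 1 uses at most $N$ labels and $NH$ unlabeled pairs. Its output satisfies the conclusions of Theorem 3.5 with*
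$$\varepsilon_N=L\,\varepsilon_{\mathcal F}+L^2\sqrt{\frac{p}{NH}}.$$

Clarity thus plays two different roles. A clear gap between the best action and its alternatives lowers the regret, as Luo et al. (2025) argued. A clear comparison, however, is the one whose label can be dispensed with.

### 3.3 Estimation Within a Deep Neural Network Class

Let $\mathcal S=[0,1]^d$. Write $\mathcal H^\beta$ for the rewards bounded by one such that each $r(\cdot,a)$ has $\beta$-Hölder norm at most $c_{\mathcal H}$.

The class $\mathcal F_{\rm DNN}(M)$ uses one ReLU network per action. Each network has depth $O(\log M)$, width $O(M)$ and $O(M\log M)$ nonzero parameters in $[-1,1]$, as in Appendix A. The outputs are clipped to $[-1,1]$ and multiplied by a common trainable factor in $[0,1]$. Below, $\widetilde O$ hides powers of $L$ and constants independent of $N$ and $H$.

**Theorem 3.7 (Deep Reward Estimators).** *Let $r^*\in\mathcal H^\beta$, and let Assumptions 2.1 and 2.2 hold.*

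*(i) With $M\asymp\min\{(N\sqrt H)^{d/(2\beta+d)},N^{d/(\beta+d)}\}$, the MLE over $\mathcal F_{\rm DNN}(M)$ satisfies*
$$\mathbb E\,\mathcal E(\hat r)=\widetilde O\Big((N\sqrt H)^{-\frac\beta{2\beta+d}}+N^{-\frac\beta{\beta+d}}\Big).$$

*(ii) With a suitable $M\asymp\min\{(NH)^{d/(2\beta+d)},N/L^5\}$, and $N/L^5$ above a constant, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(\hat r)=\widetilde O\Big((NH)^{-\frac\beta{2\beta+d}}+N^{-\frac\beta d}\Big).$$

*Under Assumption 2.3, each rate is raised to the power $2/(2-\alpha)$ at any fixed confidence level.*

The first term in (ii) is the classical regression rate for $NH$ observations. In that regime, one bit per pair of trajectories gives the same rate as a noisy numerical reward for every step.

## 4 Minimax Lower Bounds

A learner may know the transitions and may output any randomized Markov policy. With *selected pairs*, it first sees a pool of $m\ge2$ independent trajectories. It then makes $N$ adaptive queries, each about any two members of the pool.

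**Theorem 4.1 (Minimax Lower Bounds).** *Fix a comparison function, and let $N,H\ge1$ and $M\ge32$. In each case below there is an environment with two actions, $T=1$ and $\kappa_c=2$ in which every learner has regret at least $cR$, with probability at least $1/2$, for some reward in the stated class.*

*(i) Random pairs, rewards on $M+1$ states, any margin exponent $\alpha\in[0,1)$ with $c_g=1$:*
$$R=\min\Big\{1,\ \sqrt{\frac{M}{N\sqrt H}}+\frac MN\Big\}^{\frac2{2-\alpha}}.$$

*(ii) Random pairs, rewards in $\mathcal H^\beta$: $\ R=(N\sqrt H)^{-\beta/(2\beta+d)}+N^{-\beta/(\beta+d)}$.*

*(iii) Selected pairs, rewards on $M+1$ states: $\ R=\min\{1,\sqrt{M/(NH\log m)}\}$. If $M\ge32N\log|\Omega|$, one may take $R=1$.*

*(iv) Selected pairs, rewards in $\mathcal H^\beta$: $\ R=(NH\log m)^{-\beta/(2\beta+d)}+N^{-\beta/d}$.*

*In (ii) and (iv), $c$ also depends on $\beta$, $d$ and $c_{\mathcal H}$.*

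The class of all rewards on $M+1$ states and two actions has $p=O(ML)$. Hence (i) and (iii) match Theorems 3.5 and 3.6, including the requirement on $N$ in the latter. Parts (ii) and (iv) match Theorem 3.7.

## 5 Related Works

**Reinforcement Learning from Human Feedback.** The framework of general comparison functions, deep estimators and a margin condition comes from Luo et al. (2025). For trajectory comparisons, Zhu et al. (2023), Zhan et al. (2024), Jia et al. (2025) and Ren and Xie (2026) give bounds governed by the worst-case slope or curvature of the link. For example, the bound of Jia et al. contains the factor $e^{2V_{\max}}$, where $V_{\max}$ is the range of the return. These results do not assume mixing. Du et al. (2025) prove that an exponential cost in the segment length is unavoidable in the worst case for binary ratings of single segments. Assmus et al. (2026) study the choice of segment length for a method without a reward model.

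**Margin Conditions.** Theorem 2.4 adapts known arguments. Its exponent is that of the $L^2$ comparison inequality of Audibert and Tsybakov (2007), and Hu et al. (2021) use related margins in offline reinforcement learning. Jia et al. (2025) showed that errors in whole returns can be transferred between policies under state-action coverage.

**Logistic Regression and Active Learning.** For Gaussian covariates and signal strength $b$, Kuchelmeister and van de Geer (2024) and Hsu and Mazumdar (2024) obtained the directional rate $\sqrt{p/(Nb)}+p/N$ up to logarithms. Chardon et al. (2024) sharpened the analysis of the MLE and extended it to light-tailed designs satisfying a two-dimensional margin condition. Theorem 3.5 has the same form, with $b=\sqrt H$. It does not follow from these results, because our classes are nonlinear and the visit counts of a trajectory can be very sparse when $p\gg H$. Algorithm 1 combines label inference (Cohn et al., 1994) with margin-based querying, which was developed for halfspaces under uniform and log-concave distributions (Balcan et al., 2007; Balcan and Long, 2013).

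**Limit Theorems for Markov Chains.** Lemma C.1 uses the complex transfer operator method of Nagaev (1957). Dolgopyat and Hafouta (2023) use a sequential form of that method to prove Berry–Esseen bounds for inhomogeneous chains. We need estimates weighted by a second additive functional, with errors proportional to its variance however small that is, and we prove them directly.

## 6 Conclusion

Under mixing, long trajectories are a source of sample efficiency in reward modeling. A random comparison is worth $\sqrt H$ single-step comparisons and a selected one is worth $H$, until the gains saturate at the rates in Theorem 2.5.

The results have several limitations. The constants in our proofs are at least exponential in $T$. For $\alpha>0$, we prove optimality only for random pairs and finite-dimensional classes. We assume exact likelihood maximization and exact planning. Finally, we use the standard model in which the annotator's noise does not grow with $H$. If it does grow, the gain from length will be smaller.

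## References

- Assmus, E., Zhang, Q. and Ying, L. (2026). SP3O: Reinforcement learning from segment preferences without reward modeling. arXiv:2608.02951.
- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*.
- Balcan, M.-F., Broder, A. and Zhang, T. (2007). Margin based active learning. *COLT*.
- Balcan, M.-F. and Long, P. (2013). Active and passive learning of linear separators under log-concave distributions. *COLT*.
- Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- Christiano, P., Leike, J., Brown, T., Martic, M., Legg, S. and Amodei, D. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Cohn, D., Atlas, L. and Ladner, R. (1994). Improving generalization with active learning. *Machine Learning*.
- Dolgopyat, D. and Hafouta, Y. (2023). A Berry–Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. *Probability Theory and Related Fields*.
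- Du, Y., Winnicki, A., Dalal, G., Mannor, S. and Srikant, R. (2025). Reinforcement learning with segment feedback. *ICML*.
- Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*.
- Hu, Y., Kallus, N. and Uehara, M. (2021). Fast rates for the regret of offline reinforcement learning. *COLT*.
- Jia, Z., Rakhlin, A. and Xie, T. (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581.
- Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. *Sankhya A*.
- Luo, Y., Ge, Y., Han, R. and Shen, G. (2025). Learning guarantee of reward modeling using deep neural networks. arXiv:2505.06601.
- Nagaev, S. (1957). Some limit theorems for stationary Markov chains. *Theory of Probability and Its Applications*.
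- Petrov, V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.
- Ren, X. and Xie, T. (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*.
- Zhan, W., Uehara, M., Kallus, N., Lee, J. and Sun, W. (2024). Provable offline preference-based reinforcement learning. *ICLR*.
- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*.
- Zhu, B., Jiao, J. and Jordan, M. (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.

# Appendix

## A Technical Notations

**The comparison function.** Put $G=g(1,\cdot)$. The function $\ell_1$ is strictly convex and tends to zero at $+\infty$. Hence $\ell_1'<0$ and $\ell_1'(+\infty)=0$, so $G$ has a continuous positive derivative. Integrating the bounds of Definition 3.1 gives
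$$|\ell_y'(u)|\le C(1+|u|),\qquad 0\le\ell_y(u)\le C(1+u^2),\qquad 1-G(u)\le\ell_1(u)\le\kappa^3e^{-u/\kappa}\quad(u\ge0).\tag{2}$$
We use the convention $\operatorname{sign}(0)=1$.

**Esseen's inequalities** (Petrov, 1995, Chapters 1 and 5). Let $\nu$ be a finite positive measure on $\mathbb R$ with Fourier transform $\hat\nu$, and let $\tau>0$. Every interval $I$ of length $1/\tau$ satisfies
$$\nu(I)\le\frac C\tau\int_{-\tau}^\tau|\hat\nu(t)|\,dt.\tag{3}$$
If $\nu$ is a probability measure and $v>0$, then
$$\sup_x\big|\nu((-\infty,x])-\Phi(x/v)\big|\le C\int_{-\tau}^\tau\big|\hat\nu(t)-e^{-v^2t^2/2}\big|\frac{dt}{|t|}+\frac C{\tau v}.\tag{4}$$
Here $\Phi$ is the standard normal distribution function and $C$ is absolute.

**ReLU networks** (Schmidt-Hieber, 2020, Theorem 5 and Lemma 5). For every sufficiently large $M$ there is a class of ReLU networks of depth $O(\log M)$ and width $O(M)$, with $O(M\log M)$ nonzero parameters in $[-1,1]$, that has two properties. It approximates every function of $\beta$-Hölder norm at most $c_{\mathcal H}$ within $O(M^{-\beta/d})$, uniformly on $[0,1]^d$. Its log covering number at radius $\eta$ in the supremum norm is $O\big(M\log M\,(\log^2M+\log(1/\eta))\big)$. The constants depend only on $\beta$, $d$ and $c_{\mathcal H}$.

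## B Proof of Theorem 2.4

For a bounded reward $z$, let $A_h^z=Q_h^z-V_h^z$ be the advantage function of the behavior policy. The variables $A_h^z(x_h)$ are among the martingale increments of $\sum_hz(x_h)$ for the filtration generated by $s_1,a_1,s_2,\dots$. Therefore
$$\sum_h\int(A_h^z)^2d\rho_h\le\operatorname{Var}\Big(\sum_hz(x_h)\Big)=\tfrac12\|z\|^2.$$
Telescoping the value functions gives the performance difference identity
$$J_z(\pi^*)-J_z(\pi_f)=\frac1H\sum_h\int A_h^z\,d(\rho_h^{\pi^*}-\rho_h^{\pi_f}).$$
Let $D=H^{-1}\sum_h\mathrm{TV}(\rho_h^{\pi^*},\rho_h^{\pi_f})\le1$. Both measures have densities in $[0,\kappa_c]$ with respect to $\rho_h$. By Cauchy–Schwarz, the right side is at most $\|z\|_\Lambda\sqrt{\kappa_cD}$. Take $z=r^*-\lambda f$ and use $J_f(\pi^*)\le J_f(\pi_f)$ to obtain
$$\mathcal E(f)\le\operatorname{dist}(f)\sqrt{\kappa_cD}.\tag{5}$$
This proves the first claim.

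For the second, let $q_k$ be the probability under $\pi_f$ that $a_k\ne\pi_k^*(s_k)$, and let $\bar q=H^{-1}\sum_kq_k$. Compare the two policies that switch from $\pi_f$ to $\pi^*$ just before and just after step $k$. Their laws at steps $k$ and $k+1$ differ by at most $q_k$ in total variation, and this bound then halves every $T$ steps. Summing over $k$ gives $D\le(2T+1)\bar q$.

We also have $\mathcal E(f)=H^{-1}\sum_h\mathbb E^{\pi_f}[V_h^*(s_h)-Q_h^*(x_h)]$. For every $t>0$, Assumptions 2.2 and 2.3 therefore give
$$\bar q\le\mathcal E(f)/t+\kappa_cc_gt^{\alpha/(1-\alpha)}.$$
We may assume $\mathcal E(f)>0$. The choice $t=\mathcal E(f)^{1-\alpha}$ gives $\bar q\le(1+\kappa_cc_g)\mathcal E(f)^\alpha$. Substituting into (5) completes the proof. $\square$

## C Local Limit Estimates for Returns

For a complex-valued bounded function $\varphi$, write $\mathbb E_\varphi F=\mathbb E[Fe^{U_\varphi}]/\mathbb Ee^{U_\varphi}$. Let $\operatorname{Cov}_\varphi$ be the associated bilinear covariance, with no complex conjugation.

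**Lemma C.1.** *Under Assumption 2.1, $\|f\|^2\le CH\|f\|_\infty^2$. There are constants $t_0\in(0,1]$ and $C_0\le1/(4t_0)$ such that the following holds whenever $\|\varphi\|_\infty\le t_0$. We have $\mathbb Ee^{U_\varphi}\ne0$, and for all bounded $f,f'$:*

*(a) $|\operatorname{Cov}_\varphi(U_f,U_{f'})-\mathbb EU_fU_{f'}|\le C_0\|\varphi\|_\infty\|f\|\|f'\|$;*

*(b) $|\mathbb E_\varphi U_f-\mathbb EU_\varphi U_f|\le C_0\|\varphi\|_\infty\|\varphi\|\|f\|$;*

*(c) $\mathbb Ee^{U_\varphi}=\exp(\frac12\mathbb EU_\varphi^2+R)$, where $|R|\le C_0\|\varphi\|_\infty\|\varphi\|^2$.*

*Proof.* **Step 1: blocks.** Let $Y_h=(x_h,x_h')$. Its $T$-step kernel has the form $\frac14\Pi+\frac34P'$. Here $\Pi$ draws from the marginal law, and $P'$ is a Markov kernel that carries marginal to marginal. Such kernels are contractions on every $L^q$.

Put $\eta=1/200$, and choose a multiple $T'$ of $T$ with $(3/4)^{T'/T}\le\eta$. By composition, the $T'$-step kernel is within $2\eta$ of $\Pi$ in operator norm on every $L^q$, $1\le q\le\infty$.

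Let $n=\lceil H/T'\rceil$. Put $W_j=Y_{jT'}$ for $0<j<n$, and let $W_0$ and $W_n$ be constants. The block $\mathcal B_j$ consists of $W_{j-1}$ and the $Y_h$ with $(j-1)T'<h\le\min(jT',H)$. Then $U_\varphi=\sum_ju_j$, where $u_j$ is a function of $\mathcal B_j$ and $|u_j|\le2T'\|\varphi\|_\infty$.

Choose $t_1>0$ so that $\|\varphi\|_\infty\le t_1$ implies $|e^{u_j}-1|\le\eta$, and assume this bound on $\varphi$. The operators
$$Q_j\psi=\mathbb E[e^{u_j}\psi(W_j)\mid W_{j-1}],\qquad\Pi_j\psi=\mathbb E\psi(W_j)$$
then satisfy $\|Q_j-\Pi_j\|_{q\to q}\le3\eta$.

**Step 2: normalization.** Put $\gamma_n=1$, and define recursively $\lambda_j=\mathbb EQ_j\gamma_j$ and $\gamma_{j-1}=Q_j\gamma_j/\lambda_j$. If $\mathbb E\gamma_j=1$ and $\|\gamma_j\|_\infty\le2$, then $\|Q_j\gamma_j-1\|_\infty\le6\eta$. By induction, $|\lambda_j-1|\le6\eta$ and $\|\gamma_j-1\|_\infty\le13\eta$ for all $j$. Since $\gamma_0=1$, we get $\mathbb Ee^{U_\varphi}=\prod_j\lambda_j\ne0$.

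Define
$$\varpi_j=\frac{e^{u_j}\gamma_j(W_j)}{\lambda_j\gamma_{j-1}(W_{j-1})}.$$
Then $|\varpi_j-1|\le21\eta$, $\mathbb E[\varpi_j\mid W_{j-1}]=1$ and $\mathbb E_\varphi F=\mathbb E[F\prod_j\varpi_j]$. The operator $\psi\mapsto\mathbb E[\varpi_j\psi(W_j)\mid W_{j-1}]$ preserves constants. It equals $\Pi_j+D_j$, where $\|D_j\|_{q\to q}\le23\eta\le\frac12$.

**Step 3: decay of covariances.** Let $F'$ be a function of $\mathcal B_k$, and put $\bar F=\mathbb E[\varpi_kF'\mid W_{k-1}]$. For $j<k$, repeated conditioning gives
$$\mathbb E\Big[F'\prod_{i>j}\varpi_i\,\Big|\,\mathcal B_1,\dots,\mathcal B_j\Big]=\sum_{i=j+1}^{k-1}\Pi_iD_{i+1}\cdots D_{k-1}\bar F+\psi(W_j),\qquad\psi=D_{j+1}\cdots D_{k-1}\bar F.$$
The sum is a constant. Taking $j=0$ gives $|\mathbb E_\varphi F'|\le2\|\bar F\|_1\le4\|F'\|_1$. Thus two functions of the same block satisfy $|\operatorname{Cov}_\varphi(F,F')|\le20\|F\|_2\|F'\|_2$.

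If $F$ is a function of $\mathcal B_j$ with $j<k$, the display shows that $\operatorname{Cov}_\varphi(F,F')=\operatorname{Cov}_\varphi(F,\psi(W_j))$. Also $\|\psi\|_2\le4\cdot2^{-(k-j)}\|F'\|_2$. In all cases,
$$|\operatorname{Cov}_\varphi(F,F')|\le80\cdot2^{-|k-j|}\|F\|_2\|F'\|_2.\tag{6}$$
Applying (6) with $\varphi=0$ to the block sums of $U_f$ proves $\|f\|^2\le CH\|f\|_\infty^2$.

**Step 4: analyticity.** Write $U_f$ as the sum of its martingale increments for the block filtration. By the Markov property, the $j$th increment is a function of $\mathcal B_j$. The squared $L^2$ norms of the increments sum to $\|f\|^2$. Hence (6) gives
$$|\operatorname{Cov}_\varphi(U_f,U_{f'})|\le240\|f\|\|f'\|.$$

The function $\zeta\mapsto\operatorname{Cov}_{\zeta\varphi}(U_f,U_{f'})-\mathbb EU_fU_{f'}$ is analytic on $|\zeta|\le t_1/\|\varphi\|_\infty$ and vanishes at zero. The Schwarz lemma gives (a) with $C_0=241/t_1$. Parts (b) and (c) follow by integrating
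$$\frac d{d\zeta}\mathbb E_{\zeta\varphi}U_f=\operatorname{Cov}_{\zeta\varphi}(U_f,U_\varphi),\qquad\frac d{d\zeta}\log\mathbb Ee^{\zeta U_\varphi}=\mathbb E_{\zeta\varphi}U_\varphi$$
over $[0,1]$. Finally, take $t_0=\min(1,1/(4C_0))$. $\square$

We record two consequences for real $f,z$ and real $t,u$. Put $\varphi=itf+uz$, and suppose that $\|\varphi\|_\infty\le t_0$. Since $\|\varphi\|^2=t^2\|f\|^2+u^2\|z\|^2$, Lemma C.1 gives
$$|\mathbb Ee^{U_\varphi}|\le e^{-t^2\|f\|^2/4+u^2\|z\|^2},\qquad\big|\mathbb E[U_{z'}^2e^{U_\varphi}]\big|\le2\|z'\|^2(1+\|\varphi\|^2)\,|\mathbb Ee^{U_\varphi}|\tag{7}$$
for every bounded $z'$.

**Lemma C.2.** *Let $f,z$ be real, with $\|f\|_\infty\le1$ and $\|z\|_\infty\le2$. Put $X=U_f$, $Z=U_z$, $v=\|f\|$ and $w=\|z\|$.*

*(a) $\mathbb P(|Z|>C(1+w)x)\le6e^{-x}$ for all $x>0$.*

*(b) For an interval $I$, put $\mu_I=(1+|I|)/(1+v)$. Then*
$$\mathbb P(X\in I)\le C\mu_I,\qquad\mathbb E[Z^2;X\in I]\le Cw^2\mu_I,\qquad\mathbb E[Z^4;X\in I]\le Cw^2(1+w^2)\mu_I.$$

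*(c) There is a constant $K_0\ge1$ with the following property. If $\mathbb EXZ=0$ and $I=[b,2b]$ with $K_0\le b\le v/2$, then*
$$\mathbb P(X\in I)\ge\frac b{5v},\qquad\big|\mathbb E[Z\mid X\in I]\big|\le\frac{Cw}b,\qquad\big|\mathbb E[Z^2\mid X\in I]-w^2\big|\le\frac{Cw^2}b.$$

*Proof.* Put $u=t_0/(4(1+w))$. By (7), $\mathbb Ee^{\pm uZ}\le e$, which gives (a).

For $|t|\le t_0/2$, (7) gives
$$|\mathbb Ee^{itX}|\le e^{-t^2v^2/4},\qquad\big|\mathbb E[Z^2\cosh(uZ)e^{itX}]\big|\le Cw^2(1+t^2v^2)e^{-t^2v^2/4}.$$
The integrals of these bounds over $|t|\le t_0/2$ are at most $C/(1+v)$ and $Cw^2/(1+v)$. Apply (3) to the law of $X$, and to that law weighted by $Z^2\cosh(uZ)$. Covering $I$ by intervals of length $2/t_0$ proves (b), because $\cosh(uZ)\ge1+u^2Z^2/2$.

For (c), suppose first that $w>0$. For $\sigma\in\{0,w,-w\}$, let $\mathbb Q_\sigma$ be the probability measure with density $(Z+\sigma)^2/(w^2+\sigma^2)$. With $\varphi=itf$ and $|t|\le t_0$, the characteristic function of $X$ under $\mathbb Q_\sigma$ is
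$$\mathbb Ee^{itX}\cdot\frac{\operatorname{Cov}_\varphi(Z,Z)+(\sigma+\mathbb E_\varphi Z)^2}{w^2+\sigma^2}.$$
Since $\mathbb EXZ=0$, Lemma C.1(b) gives $|\mathbb E_\varphi Z|\le Ct^2vw$. By Lemma C.1(a), the fraction is therefore $1+O(|t|+t^2v+t^4v^2)$. By Lemma C.1(c),
$$|\mathbb Ee^{itX}-e^{-t^2v^2/2}|\le C|t|^3v^2e^{-t^2v^2/4}.$$
Thus, under $\mathbb P$ and under each $\mathbb Q_\sigma$, the characteristic function of $X$ differs from $e^{-t^2v^2/2}$ by at most $C|t|(1+t^2v^2)e^{-t^2v^2/4}$.

By (4), all four measures give $\{X\in I\}$ the mass $\Phi(2b/v)-\Phi(b/v)+O(1/v)$. The Gaussian term is at least $0.24\,b/v$. For large $K_0$, this proves the first claim and also
$$\mathbb E[(Z+\sigma)^2\mid X\in I]=(w^2+\sigma^2)\big(1+O(1/b)\big).$$
The case $\sigma=0$ gives the second moment. Subtracting the cases $\sigma=\pm w$ gives the mean. If $w=0$, only the argument for $\mathbb P$ is needed. $\square$

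## D Proof of Error Bounds

### D.1 Proof of Proposition 3.3

By symmetry, assume $\|f\|=v$. The claim is trivial if $v=0$. Otherwise write $f'=\lambda f+z$ with $\mathbb EU_fU_z=0$. Then $|\lambda|\le1$ and $\|z\|_\infty\le2$.

Put $X=U_f$, $X'=U_{f'}$, $Z=U_z$, $D=X-X'$ and $w=\|z\|$. We will use
$$\mathfrak h^2(f,f')\ge\tfrac14\mathbb E\big(G(X)-G(X')\big)^2,\qquad\vartheta\le\frac w{\lambda v}\quad\text{if }\lambda>0.$$

**A conditional estimate.** Let $\mathbb P_b$ and $\mathbb E_b$ denote conditioning on $X\in[b,2b]$. Let $K\ge\max(4,K_0)$ be a large constant. For $K\le b\le v/2$, Lemma C.2 gives
$$|\mathbb E_bZ|\le\frac{Cw}K\le\frac w8,\qquad\frac{w^2}2\le\mathbb E_bZ^2\le2w^2,\qquad\mathbb E_bZ^4\le Cw^2(1+w^2),\tag{8}$$
with $C$ independent of $K$.

If $w\ge1$, Hölder's inequality gives $\mathbb E_b|Z|\ge(\mathbb E_bZ^2)^{3/2}(\mathbb E_bZ^4)^{-1/2}\ge c'w$, with $c'$ independent of $K$. Fix $K$ large enough that the negative part of $Z$ has conditional mean at least $c'w/4$. The Paley–Zygmund inequality then gives $\mathbb P_b(Z\le-c'w/8)\ge c$. If $w\le1$, Chebyshev's inequality gives $\mathbb P_b(Z\le2)\ge1/2$. So there is a constant $c_1\in(0,1/2]$ such that, in both cases,
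$$\mathbb P_b\big(Z\le3-c_1(1+w)\big)\ge c_1.\tag{9}$$

**Case 1: $v\le2K$.** Apply (7) with $\varphi=\pm t_0f$ and $\varphi=\pm t_0f'$. This gives $\mathbb E[(X^2+X'^2)D^2]\le C_1\mathbb ED^2$ for a constant $C_1$. Hence
$$\mathbb E[D^2;X^2+X'^2\le2C_1]\ge\tfrac12\mathbb ED^2\ge\tfrac12\vartheta^2v^2.$$
On this event $|G(X)-G(X')|\ge c|D|$, so $\mathfrak h^2\ge c\vartheta^2v^2$.

**Case 2: $v>2K$ and $2K\lambda\le c_1(1+w)$.** Let $b$ be the largest number in $[K,v/2]$ with $2b\lambda\le c_1(1+w)$. When $X\in[b,2b]$ and the event in (9) occurs, we have $X\ge4$ and $X'\le3$. By Lemma C.2(c), $\mathfrak h^2\ge cb/v$.

Either $b/v=1/2$, or $\lambda>0$ and $b/v=c_1(1+w)/(2\lambda v)\ge c_1\vartheta/2$. Thus $\mathfrak h^2\ge c\vartheta$.

**Case 3: $v>2K$ and $2K\lambda>c_1(1+w)$.** Here $c\le\lambda\le1$ and $w\le C$. Take $b=K$ and put $\sigma^2=\mathbb E_KD^2$. Since $D=(1-\lambda)X-Z$, (8) gives
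$$\sigma\ge\mathbb E_KD\ge(1-\lambda)K-\frac w8,\qquad\sigma\ge\frac w{\sqrt2}-2(1-\lambda)K.$$
Twice the first inequality plus the second yields $\sigma\ge w/7$. The first then yields $(1-\lambda)K\le2\sigma$. Consequently,
$$\mathbb E_KD^4\le C\big((1-\lambda)^4K^4+w^2\big)\le C\sigma^2.$$
If $w=0$, then $\vartheta=0$ and there is nothing to prove. Otherwise Cauchy–Schwarz gives
$$\mathbb E_K\frac{D^2}{1+D^2}\ge\frac{\sigma^4}{\sigma^2+\mathbb E_KD^4}\ge cw^2.$$
For $X\in[K,2K]$ we have $|G(X)-G(X')|\ge c\min(1,|D|)$. Therefore $\mathfrak h^2\ge cw^2/v\ge c\vartheta^2v$. $\square$

### D.2 Proof of Proposition 3.4

We first claim that, for $\lambda\in(0,1]$ and real $u,\zeta$,
$$\sum_yg(y,u)\,\ell_y(\lambda u+\zeta)\le C\frac{1+\zeta^4}{1+\lambda^2u^2},\qquad\sum_yg(y,u)\,\ell_y''(u+\zeta)\le C\frac{1+\zeta^2}{1+u^2}.\tag{10}$$
By symmetry, take $u\ge0$, and put $x=\lambda u$.

- If $|\zeta|\le x/2$, the term $y=1$ in the first sum is at most $Ce^{-x/(2\kappa)}$ by (2). The other outcomes have total probability at most $Ce^{-x/\kappa}$ and loss at most $C(1+x^2)$.
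- If $|\zeta|>x/2$, every loss is at most $C(1+\zeta^2)$, and $1+x^2\le4(1+\zeta^2)$.

This proves the first bound. The second follows from the same two cases with $\lambda=1$, using Definition 3.1(ii) and (iii).

Now put $X=U_{r^*}$, $Z=U_{f-r^*}$, $v=\|r^*\|$ and $\lambda=1/\max(1,\xi)$. Then $U_{\bar f}=\lambda X+\lambda Z$. Apply (10), and then Lemma C.2(b) on each unit interval:
$$\mathbb E\ell_y(U_{\bar f})\le\frac{C\big(1+\lambda^4\xi^2(1+\xi^2)\big)}{1+v}\sum_{k\in\mathbb Z}\frac1{1+\lambda^2k^2}\le\frac C{\lambda(1+v)}.$$
This is the second assertion. Since $\ell_y\ge0$, it also gives the first when $\xi\ge1$.

If $\xi<1$, then $\bar f=f$. Expand $\ell_y$ around $X$ with the integral form of the remainder. The linear term has conditional mean zero, because $\sum_yg(y,u)\ell_y'(u)=0$. By (10) and Lemma C.2(b),
$$\mathbb E[\ell_y(X+Z)-\ell_y(X)]\le C\,\mathbb E\frac{Z^2(1+Z^2)}{1+X^2}\le\frac{C\xi^2}{1+v}.\qquad\square$$

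### D.3 Proof of Theorem 3.5

We prove the bound for any sample size $m\le NH$, since Algorithm 1 needs this.

We use a standard exponential moment argument (see Zhang, 2006). For a family of at most $e^p$ bounded functions $\phi$ of one labeled pair, let
$$S=\max_\phi\Big\{m(1-\mathbb Ee^{-\phi})-\sum_{i=1}^m\phi^i\Big\}.$$
Since $(\mathbb Ee^{-\phi})^m\le\exp(-m(1-\mathbb Ee^{-\phi}))$, we have $\mathbb Ee^S\le e^p$. Hence
$$\mathbb ES\le p,\qquad\mathbb P(S>p+x)\le e^{-x}.\tag{11}$$

Apply this to $\phi=\frac12(\ell_y(U_{f'})-\ell_y(U_{r^*}))$, with $f'$ in the net of Assumption 3.2. For this choice, $1-\mathbb Ee^{-\phi}=\frac12\mathfrak h^2(r^*,f')$.

By (2), replacing $\hat r$ by its nearest net point $f'$ changes each loss by at most $CH^2(NH)^{-3}\le C/m$. Squared Hellinger distance is at most Kullback–Leibler divergence, so also $\mathfrak h^2(\hat r,f')\le C/m$.

Fix $f\in\mathcal F$, and let $\xi$ and $\bar f\in\mathcal F$ be as in Proposition 3.4. Put $v=\|r^*\|$. The empirical loss of $\hat r$ is at most that of $\bar f$. Thus (11) and Proposition 3.4 give
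$$\mathbb E\,\mathfrak h^2(r^*,\hat r)\le C\Big(\frac{\min(\xi,\xi^2)}{1+v}+\frac pm\Big).$$

Let $w=\sqrt H\operatorname{dist}(\hat r)=\vartheta(r^*,\hat r)\,v$. Since $t^2/(1+t)$ is increasing, Proposition 3.3 gives $\mathfrak h^2(r^*,\hat r)\ge c\min(w,w^2)/(1+v)$. Therefore
$$\mathbb E\min(w,w^2)\le C\big(\min(\xi,\xi^2)+x_m\big),\qquad x_m=\frac{(1+v)p}m.$$
We have $w\le\sqrt{\min(w,w^2)}+\min(w,w^2)$. By Jensen's inequality,
$$\mathbb Ew\le C\big(\xi+\sqrt{x_m}+x_m\big).\tag{12}$$

Take $m=N$, divide by $\sqrt H$, use $1+v\le C\sqrt H$, and take the infimum over $f$. The regret bounds follow from Theorem 2.4 and Markov's inequality. $\square$

### D.4 Proof of Theorem 3.6

Let $\operatorname{err}(f)=\mathbb E[1-g(y,U_f)]$. The next lemma shows that a model with small error predicts essentially every label outside a narrow band.

**Lemma D.1.** *If $\|f\|_\infty\le1$ and $\operatorname{err}(f)\le\theta$, there is $\tau\in(0,\infty]$ such that*
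$$\mathbb P(|U_f|\le\tau)\le C\theta L,\qquad\mathbb P\big(|U_f|>\tau,\ y\ne\operatorname{sign}U_f\big)\le Ce^{-3L}.$$

*Proof.* We may assume that $\theta$ is below a small constant, since otherwise $\tau=\infty$ works. The expression
$$\operatorname{err}(f)=\mathbb E\Big[1-\sum_yg(y,U_{r^*})\,g(y,U_f)\Big]$$
is symmetric in $r^*$ and $f$. It is at least $\frac12\mathfrak h^2(r^*,f)$. Its integrand is at least $c$ whenever $|U_f|\le4K_0$ or $|U_{r^*}|\le4K_0$.

We have $\mathbb P(|U_f|\le4K_0)\ge c/(1+\|f\|)$. This follows from Lemma C.2(c) if $\|f\|\ge2K_0$, and from Chebyshev's inequality otherwise. The same holds for $r^*$. Hence
$$\min(\|f\|,\|r^*\|)\ge c/\theta\ge1.$$
Proposition 3.3 now gives $\vartheta(r^*,f)\le C\theta$.

It follows that $z=r^*/\|r^*\|-f/\|f\|$ satisfies $\|z\|\le2\vartheta(r^*,f)\le C\theta$ and $\|z\|_\infty\le C\theta$. Apply Lemma C.2(a) to $z/(C\theta)$. For a large constant $C_2$, we get $\mathbb P(|U_z|>C_2\theta L)\le6e^{-3L}$.

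Take $\tau=2C_2\theta L\|f\|$. The first claim follows from Lemma C.2(b). If $|U_f|>\tau$ and $|U_z|\le C_2\theta L$, then $U_{r^*}$ has the sign of $U_f$. Moreover, $|U_{r^*}|\ge C_2\theta L\|r^*\|\ge3\kappa L$ when $C_2$ is large. The second claim now follows from (2). $\square$

**Budgets.** The algorithm makes at most $(k_*+1)B\le N$ queries. For $C_*\ge5$, it draws at most $4Hn\le NH$ pairs. The condition $N\ge CL^2p$ ensures $n\ge p\ge L$ and $n\ge cN/L^2$.

**Coupling with a fully labeled run.** Give every pair in every round a true label. Let $\tilde r_k$ be the MLE computed from the true labels of round $k$, and let $F_k$ be the event that its total loss exceeds $n$. The pairs $(\tilde r_k,F_k)$ are independent across rounds. The *ideal output* is obtained by applying the stopping rule of Algorithm 1 to them.

Apply (11) to $\phi=\ell_y(U_{f'})$, with $f'$ in the net. Except with probability $e^{-3L}$, on the complement of $F_k$ we have
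$$\operatorname{err}(\tilde r_k)\le\frac{n+p+3L+C}{m_k}\le C2^{-k}.$$
For $k=0$ the bound $\operatorname{err}(\tilde r_0)\le C$ always holds.

Condition on an $\tilde r_k$ that satisfies this bound, and take $\tau$ from Lemma D.1. The number of pairs in round $k+1$ with $|U_{\tilde r_k}|\le\tau$ is binomial with mean at most $C_3nL$, where $C_3$ does not depend on $C_*$. If $C_*\ge\max(6C_3,5)$, Chernoff's bound shows that this number exceeds $B$ with probability at most $2^{-B}\le e^{-3L}$.

When it does not exceed $B$, every unqueried pair lies outside the band. The probability that some pair outside the band has $y\ne\operatorname{sign}U_{\tilde r_k}$ is at most $CNHe^{-3L}$.

By induction over the rounds, the actual and ideal outputs coincide except with probability $CLNHe^{-3L}\le C/(NH)$. Since $\operatorname{dist}\le\|r^*\|_\Lambda\le C$, this event adds at most $C/(NH)$ to the expected error.

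**Error of the ideal output.** Fix $f\in\mathcal F$, and keep the notation $\xi,\bar f,v,x_m$ of Section D.3. Put $w_k=\sqrt H\operatorname{dist}(\tilde r_k)$. By independence, the corresponding error $w$ of the ideal output satisfies
$$\mathbb Ew\le\mathbb Ew_{k_*}+\sum_{k=1}^{k_*}\mathbb P(F_k)\,\mathbb Ew_{k-1}.$$

Let $t_k=2^k(1+\xi)/(1+v)$. On $F_k$, the total loss of $\bar f$ also exceeds $n$. Markov's inequality and Proposition 3.4 give $\mathbb P(F_k)\le C\min(1,t_k)$. In addition, $x_{m_{k-1}}=2(1+\xi)p/(nt_k)$. By (12) and $p\le n$, each summand is at most
$$C\Big(\xi+\sqrt{\frac{(1+\xi)p}n}+\frac{(1+\xi)p}n\Big)\le C\Big(\xi+\sqrt{\frac pn}\Big).$$
The same bound holds for $\mathbb Ew_{k_*}$, because $m_{k_*}\ge nH\ge cn(1+v)$.

There are at most $CL$ terms. Dividing by $\sqrt H$ and taking the infimum over $f$ proves the bound on $\mathbb E\operatorname{dist}$. The regret bounds follow as in Section D.3. $\square$

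### D.5 Proof of Theorem 3.7

Clipping is a contraction, and the common output factor makes the class closed under shrinkage. By Appendix A, for $M=O(NH)$ the class $\mathcal F_{\rm DNN}(M)$ satisfies Assumption 3.2 with $p=O(ML^3)$. By Lemma C.1, it has $\varepsilon_{\mathcal F}=O(M^{-\beta/d})$.

In (i), the choice of $M$ gives $\sqrt{M/(N\sqrt H)}+M/N=O(M^{-\beta/d})$, and Theorem 3.5 applies.

In (ii), take $M$ at most a small multiple of $N/L^5$, so that $N\ge CL^2p$. The choice of $M$ gives $\sqrt{M/(NH)}=O(M^{-\beta/d})$, and Theorem 3.6 applies.

In both cases, $M^{-\beta/d}$ is the stated rate up to powers of $L$. $\square$

## E Proof of Theorem 4.1

**Construction.** Let $\mathcal A=\{-1,1\}$, and let the behavior policy be uniform. The states are drawn independently from a law $\nu$, whatever the actions. Thus $T=1$ and $\kappa_c=2$.

Take disjoint sets $S_0,\dots,S_M$ with $\nu(S_0)=1-q$ and $\nu(S_j)=q/M$ for $j\ge1$, where $q\le1/2$. For $\omega\in\{-1,1\}^M$ and $c_0,\Delta\in(0,1]$, set
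$$r_\omega(s,a)=c_0a\ \text{ on }S_0,\qquad r_\omega(s,a)=\Delta\omega_ja\ \text{ on }S_j.$$
Let $r_0$ be the same reward with $\Delta=0$, and put $\epsilon=\Delta\sqrt q$. Then
$$\|r_\omega\|^2\ge c_0^2H,\qquad\|r_\omega-r_0\|^2=2H\epsilon^2.$$

In (i) and (iii), each $S_j$ is a single state and $c_0=1$.

In (ii) and (iv), $S_0$ is a fixed cube in one half of $[0,1]^d$. The other sets are cubes of side of order $M^{-1/d}$ in the other half, whose concentric doubles are disjoint. The law $\nu$ is uniform on each cube. Extend $r_\omega$ with smooth cutoff functions of disjoint supports. It belongs to $\mathcal H^\beta$ if $c_0$ is a small constant and $\Delta=cM^{-\beta/d}$ with $c$ small.

**Reduction to an information bound.** For a policy, let $\hat\omega_j$ be its more likely action on $S_j$, averaged over time and over $\nu$. Its regret is at least $q\Delta/M$ times the Hamming distance between $\hat\omega$ and $\omega$.

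Let $\omega$ be uniform, and let $I$ be its mutual information with the data. A Hamming ball of radius $M/4$ has mass at most $e^{-M/8}$. By Fano's inequality, the distance is at most $M/4$ with probability at most $8(I+\log2)/M$. Since $M\ge32$,
$$I\le M/32\quad\Longrightarrow\quad\text{for some }\omega,\text{ the regret is at least }q\Delta/4\text{ with probability at least }\tfrac12.\tag{13}$$

**Random pairs.** Apply Proposition 3.4 with $r^*=r_\omega$ and $f=r_0$. The shrunken function $\bar f$ does not depend on $\omega$. Mutual information is at most the average divergence to any fixed law, so
$$I\le CN\min(\epsilon,\sqrt H\epsilon^2).$$
Thus (13) applies whenever
$$\epsilon\le c\Big(\sqrt{\frac M{N\sqrt H}}+\frac MN\Big).\tag{14}$$

For (i), let $\epsilon$ be the minimum of $1/2$ and the right side of (14). Choose $q=\frac12\Delta^{\alpha/(1-\alpha)}$, with $\Delta\le1$ determined by $q\Delta^2=\epsilon^2$. The gap is $2\Delta$ on a set of mass $q$ and is $2$ elsewhere, so Assumption 2.3 holds with $c_g=1$. Finally, $q\Delta\ge\frac12\epsilon^{2/(2-\alpha)}$.

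For (ii), take $q=1/2$ and $\Delta=cM^{-\beta/d}$ with $c$ small. Condition (14) holds for $M=32\lceil(N\sqrt H)^{d/(2\beta+d)}\rceil$ and for $M=32\lceil N^{d/(\beta+d)}\rceil$. Use the smaller of the two.

**Selected pairs.** Take $q=1/2$. The pool is independent of $\omega$, and each query depends only on the pool, earlier answers and independent randomness. Hence $I\le N\log|\Omega|$.

For a second bound, Definition 3.1(ii) gives $\mathrm{KL}(g(\cdot,u)\,\|\,g(\cdot,u'))\le\frac\kappa2(u-u')^2$. Compare the data under $r_\omega$ with the data under $r_0$. By the chain rule,
$$I\le\frac{\kappa N}2\max_\omega\mathbb E\max_{\text{pairs in the pool}}U_{r_\omega-r_0}^2\le CNH\Delta^2\log m.$$
The last step uses Hoeffding's inequality, since each return of $r_\omega-r_0$ is a sum of $H$ independent centered terms bounded by $\Delta$.

So (13) applies if $M\ge32N\log|\Omega|$ or if $\Delta\le c\sqrt{M/(NH\log m)}$. This proves (iii).

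For (iv), take $\Delta=cM^{-\beta/d}$ with $c$ small, and let $M$ be the smaller of $\lceil64N\log|\Omega|\rceil$ and $32\lceil(NH\log m)^{d/(2\beta+d)}\rceil$. $\square$
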